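# Covering Lines by a Subspace over the Algebraic Closure: Fixed-Parameter Tractability above Fractional Matroid Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

A subspace that meets every member of a family of lines has dimension at least the fractional matroid matching number of the family. We show that deciding whether this bound can be attained up to an excess $k$ is fixed-parameter tractable. The lines are given over a fixed number field or a finite field, and the subspace is sought over the algebraic closure. The running time is $2^{2^{O(k)}}$ times a polynomial in the input length. The algorithm is deterministic for number fields and zero-error randomized for finite fields.

The problem is an integral counterpart of submodular function minimization on diamonds, with infinitely many middle elements in each diamond. We use half-integrality to certify the failure of a branch by polynomials whose degrees depend only on $k$. As consequences we obtain fixed-parameter algorithms for two minimum rank problems and for almost consistent systems of two-variable bilinear equations, over the same closures. We also show that Almost Quantum 2-SAT with Gaussian rational data is fixed-parameter tractable.

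## 1 Introduction

Let $F$ be a field with algebraic closure $\bar F$. A **point** and a **line** are subspaces of $\bar F^n$ of dimension one and two, respectively. Let $L=\{\ell_1,\dots,\ell_m\}$ be a family of lines, each spanned by two vectors of $F^n$. A subspace is a **cover** if it contains a point of every line, and $\tau$ denotes the minimum dimension of a cover.

A **matching** is a subfamily of lines whose sum is direct. A **fractional matroid matching** is a vector $x\in\mathbb R_+^m$ such that
$$\sum_{i=1}^m x_i\dim(\ell_i\cap X)\le \dim X\qquad\text{for every subspace }X. \tag{1}$$
Let $\nu$ be the maximum size of a matching, and let $\nu^*$ be the maximum of $\sum_i x_i$ under (1). Then $\nu\le\nu^*\le\tau$.

The numbers $\nu$ and $\nu^*$ can be computed in polynomial time [10, 13, 21]; see [15, 23] for their relation to the rank and the noncommutative rank of symbolic matrices. Computing $\tau$ is NP-hard. Indeed, if each edge $uv$ of a graph is represented by the line $\langle e_u,e_v\rangle$, then the three numbers are the matching number, the fractional matching number and the vertex cover number.

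Vande Vate [27] proved that $\nu^*$ is the value of a half-integral relaxation of the covering problem. Fujishige, Király, Makino, Takazawa and Tanigawa [9] extended the theory of fractional matroid matchings to submodular functions on products of finite diamonds, and thereby minimized these functions in polynomial time. A strongly polynomial algorithm for products of finite modular lattices has recently appeared [29]. In this paper we ask how much this tractable relaxation tells us about the integral problem.

For graphs the answer is a central result of parameterized complexity. Razgon and O'Sullivan [24] proved that Almost 2-SAT is fixed-parameter tractable, and equivalently so is vertex cover parameterized by $\tau-\nu^*$ [20]. Multiway cut is also tractable above its half-integral relaxation [7]. Iwata, Wahlström and Yoshida [18] unified such results in a branching scheme that takes $d^{2k}$ times polynomial time, where $k$ is the gap and $d$ is the number of values of a variable.

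The dependence on $d$ is a real obstacle: unique label cover is W[1]-hard for the parameter $k$ alone [6]. It has been avoided for several problems on labeled and biased graphs [18, 28] and for two-variable linear equations [8], by arguments about paths and separations in an underlying graph. A family of lines has no underlying graph, and each line has infinitely many points. Our main result is that the problem is nevertheless tractable.

For the applications, we allow each line to carry a finite, possibly empty, list of **forbidden** points, each spanned by a vector of $F^n$. Throughout, $N$ is the bit length of the input.

**Theorem 1.** *Let $F$ be a fixed number field, or a finite field given in the input. Given $L$, the lists of forbidden points and an integer $t\ge\nu^*$, put $k=t-\nu^*$. One can decide in time $2^{2^{O(k)}}N^{O(1)}$ whether some subspace of $\bar F^n$ of dimension at most $t$ contains a non-forbidden point of every line. For number fields the algorithm is deterministic. For finite fields it is randomized and always correct, and the bound is on the expected time.*

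In the next two corollaries, the field $F$ and the model of computation are as in Theorem 1.

**Corollary 2.** *The following can be decided in time $2^{2^{O(k)}}N^{O(1)}$.*

*(a) Given a matrix $(G_{ij})$ over $F$ partitioned into $2\times2$ blocks, are there nonzero $z_i,y_j\in\bar F^2$ such that the matrix $(z_i^\top G_{ij}y_j)$ has rank at most $k$?*

*(b) Given a square matrix $A$ over $F$, is there a diagonal matrix $\Delta$ over $\bar F$ with $\operatorname{rank}(A+\Delta)\le\iota(A)+k$? Here $\iota(A)$ is the largest order of a nonsingular submatrix of $A$ that contains no diagonal entry.*

The lower bound $\iota(A)$ comes from factor analysis [2]. The real symmetric version of (b) is solvable in polynomial time when the target rank itself is fixed [26]. In (b) the target rank is unbounded.

A **bilinear system** has variables $z_u$ ranging over the projective line $\mathbb P^1(\bar F)$, each with a finite list of forbidden $F$-rational values. Each of its **constraints** is either a set of equations $z_u^\top Gz_v=0$ on one pair of distinct variables, or a set of linear equations on one variable. All coefficients lie in $F$.

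**Corollary 3.** *One can decide in time $2^{2^{O(k)}}N^{O(1)}$ whether a bilinear system becomes solvable over $\bar F$ after deleting at most $k$ variables. The same holds for deleting at most $k$ constraints.*

Forbidding the point at infinity gives all systems of equations $\alpha xy+\beta x+\gamma y+\delta=0$. These include 2-clauses $(x-a)(y-b)=0$ and all two-variable linear equations. The latter in turn express multiway cut and feedback vertex set. Thus the fixed-parameter tractability of these problems follows from a single theorem, which also allows their constraints to be mixed.

An instance of **quantum 2-SAT** [3] consists of qubits and **terms**. A term prescribes a proper subspace $\Gamma_u\subset\mathbb C^2$ for a qubit, or a proper subspace $\Gamma_{uv}\subset\mathbb C^2\otimes\mathbb C^2$ for a pair of qubits. Each pair carries at most one term. The instance is **satisfiable** if there is a nonzero joint state that, for every term, lies in the tensor product of its subspace with the space of the remaining qubits.

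**Corollary 4.** *For an instance of quantum 2-SAT with data in $\mathbb Q(\sqrt{-1})$, one can decide deterministically in time $2^{2^{O(k)}}N^{O(1)}$ whether it becomes satisfiable after deleting at most $k$ terms. The same holds for deleting at most $k$ qubits together with their terms.*

To our knowledge, Theorem 1 and its corollaries are new in this generality. A related covering problem, with two admissible points on each line, was used for compression by Meesum, Panolan, Saurabh and Zehavi [22].

The results have several limits. The previously known special cases have a better dependence on $k$, and for graphs the stronger bound $2\nu^*-\nu$ can be used [11]. If the cover must be defined over a finite field $F$ itself, we obtain only the factor $(|F|+1)^{2k+O(1)}$ of Proposition 7. Finally, Corollary 3 does not extend to the projective plane unless P = NP, even for $k=0$: the equations $z_{u,c}z_{v,c}=0$, for $c=1,2,3$ and each edge $uv$, express 3-colorability.

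Section 2 sets up the relaxation for arbitrary diamonds and settles the case of finite diamonds in the oracle model. Section 3 derives polynomial certificates from fractional matroid matchings. Section 4 gives the algorithm and proves Theorem 1. The corollaries are proved in Section 5.

## 2 Problem Setting

A **diamond** is a lattice with a bottom, a top, and a nonempty set of pairwise incomparable **middle elements**. We allow this set to be infinite. Let $U_1,\dots,U_m$ be diamonds, and let $f$ be a bounded integer-valued function on their product that is **submodular**:
$$f(T)+f(T')\ge f(T\wedge T')+f(T\vee T').$$

An **assignment** $\sigma$ chooses a middle element $\sigma_i\in U_i$ for each index $i$ in a set $\operatorname{dom}\sigma\subseteq[m]$. The other indices are **free**, and $\sigma$ is **full** if no index is free. For a middle element $p$ at a free index, $\sigma+p$ denotes the extension of $\sigma$ by $p$. Some middle elements may be forbidden. An element or an assignment is **allowed** if it involves no forbidden element.

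Our problem is to decide whether some allowed full assignment $y$ has $f(y)\le t$. We call such a $y$ a **solution**.

Let $\sigma^0$ and $\sigma^1$ be obtained from $\sigma$ by filling all free indices with bottoms and with tops, respectively. Define
$$g(\sigma)=\tfrac12\bigl(f(\sigma^0)+f(\sigma^1)\bigr),\qquad \lambda(\sigma)=\min\{g(\alpha)\mid \alpha\text{ extends }\sigma\}.$$
The minimum includes extensions that are not allowed. The function $\lambda$ is half-integral and does not decrease under extension. Moreover, $\lambda(\sigma)\le f(y)$ for every full extension $y$ of $\sigma$.

Let $\alpha\sqcap\beta$ consist of the entries common to $\alpha$ and $\beta$. Let $\alpha\sqcup\beta$ consist of the entries of either, except that an index is left free when they assign it different elements. The next lemma says that $g$ satisfies the inequality studied by Huber and Kolmogorov [16].

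**Lemma 5.** *For all assignments $\alpha,\beta$, we have $g(\alpha)+g(\beta)\ge g(\alpha\sqcap\beta)+g(\alpha\sqcup\beta)$.*

*Proof.* We have $\alpha^0\wedge\beta^0=(\alpha\sqcap\beta)^0$ and $\alpha^1\vee\beta^1=(\alpha\sqcap\beta)^1$. Put $T=\alpha^0\vee\beta^0$ and $T'=\alpha^1\wedge\beta^1$. Submodularity gives
$$2g(\alpha)+2g(\beta)\ge 2g(\alpha\sqcap\beta)+f(T)+f(T').$$
Where $\alpha\sqcup\beta$ assigns an element, both $T$ and $T'$ equal that element. At every other index, one of them is the bottom and the other is the top. Hence $T\wedge T'=(\alpha\sqcup\beta)^0$ and $T\vee T'=(\alpha\sqcup\beta)^1$. One more use of submodularity completes the proof. □

Let $\sigma$ be allowed. An allowed element $p$ at a free index is **neutral** for $\sigma$ if $\lambda(\sigma+p)=\lambda(\sigma)$. A free index is **rigid** if it has no neutral element. A neutral element $p$ is **good** if $\sigma+p$ has no rigid index. The following lemma adapts the persistence argument of [18] to forbidden elements.

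**Lemma 6.** *Let $\sigma$ be allowed. If every free index has a good element, then $\sigma$ has an allowed full extension $y$ with $f(y)=\lambda(\sigma)$. If nothing is forbidden, it suffices that no index is rigid.*

*Proof.* We may assume that $\sigma$ is not full. Let $\mathcal O$ be the set of extensions $\alpha$ of $\sigma$ with $g(\alpha)=\lambda(\sigma)$. By Lemma 5, $\mathcal O$ is closed under $\sqcap$ and $\sqcup$.

We first show that each free index $i$ is assigned by some allowed member of $\mathcal O$. If nothing is forbidden, this just says that $i$ is not rigid.

Otherwise, let $p$ be a good element at $i$. Among the members of $\mathcal O$ extending $\sigma+p$, take $\beta$ with smallest domain. By closure under $\sqcap$, all these members extend $\beta$. Consider an index $i'\in\operatorname{dom}\beta$ that is free for $\sigma+p$. It has an element $p'$ that is neutral for $\sigma+p$, so some member of $\mathcal O$ extends $\sigma+p+p'$. That member extends $\beta$, and hence $\beta_{i'}=p'$. Thus $\beta$ is allowed.

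Now take an allowed $\alpha\in\mathcal O$ with largest domain. Suppose that some index $i$ is free for $\alpha$, and take an allowed $\beta\in\mathcal O$ that assigns $i$. The assignment $\alpha\sqcup(\alpha\sqcup\beta)\in\mathcal O$ agrees with $\alpha$ on $\operatorname{dom}\alpha$ and with $\beta$ elsewhere. It is allowed and has a larger domain, a contradiction. Hence $\alpha$ is full. □

For finite diamonds, the algorithm of [9] and the branching scheme of [18] now combine to give an essentially optimal oracle algorithm.

**Proposition 7.** *Suppose that each diamond has at most $d\ge2$ middle elements, nothing is forbidden, and $f$ is given by an evaluation oracle. Let $k=t-\lambda(\emptyset)\ge0$.*

*(a) The existence of a solution can be decided in time $d^{2k}$ times a polynomial in $m$, $d$ and $\log(1+\max|f|)$.*

*(b) For every half-integer $k\ge0$, a deterministic algorithm needs $d^{2k+2}$ evaluations in the worst case, already for $m=2k+2$.*

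*Proof.* (a) Let $T^\dagger$ be obtained from $T$ by exchanging bottoms and tops. This operation reverses the order, so $\varphi(T)=f(T)+f(T^\dagger)$ is submodular. If $\alpha$ consists of the middle entries of $T$, then
$$\varphi(T)\ge f(T\wedge T^\dagger)+f(T\vee T^\dagger)=2g(\alpha),$$
with equality for $T=\alpha^0$. Thus $2\lambda(\sigma)$ is the minimum of $\varphi$ with the entries of $\sigma$ fixed. A submodular function on finite diamonds can be minimized in polynomial time [9, Theorem 1], so we can compute $\lambda(\sigma)$.

Start from $\sigma=\emptyset$. Abandon $\sigma$ if $\lambda(\sigma)>t$. Otherwise accept if no index is rigid, and branch on the elements of a rigid index if there is one. Lemma 6 shows that this is correct. Each branch raises $\lambda$ by at least $1/2$, so the depth is at most $2k+1$.

(b) Give each diamond $d$ middle elements. Let $\rho(T)\in\{0,\dots,2m\}$ be the rank of $T$ in the product lattice, and put $f(T)=\min\{\rho(T),m\}$. This function is submodular. For a full assignment $y$, obtain $f_y$ from $f$ by lowering the value at $y$ to $m-1$, as in the usual oracle lower bound for matroid matching.

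To see that $f_y$ is submodular, we need only check pairs $y,T$ that are incomparable. For these, $f(y\vee T)=m$ and $f(y\wedge T)\le f(T)-1$, which suffices.

All these functions have $\lambda(\emptyset)=m/2$. For $t=m-1$, each $f_y$ has a solution and $f$ has none. On input $f$, an algorithm must therefore query all $d^m$ full assignments. □

By (b), no proof of Theorem 1 can rely on submodularity and evaluations alone.

## 3 The Relaxation for Lines

From now on, $U_i$ is the lattice of subspaces of $\ell_i$, and
$$f(T)=\dim\sum_{i=1}^m T_i.$$
This function is submodular, because $\sum_i(T_i\cap T_i')\subseteq(\sum_iT_i)\cap(\sum_iT_i')$. Theorem 1 asks whether there is a solution for this $f$.

Fix a basis $a_i,b_i\in F^n$ of $\ell_i$. We identify the middle elements of $U_i$ with $D=\bar F\cup\{\infty\}$ by means of the vectors
$$p_i(z)=a_i+zb_i,\qquad p_i(\infty)=b_i.$$
Let $F(\sigma)$ be the field generated over $F$ by the finite entries of an assignment $\sigma$.

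### 3.1 Doubling a fractional matroid matching

We use the following theorem for the matroid of all vectors of a vector space.

**Theorem 8** (Vande Vate [27]; see also [13]). *For any finite family of lines in a finite-dimensional vector space, the vertices of the fractional matroid matching polytope are half-integral. Moreover, $\nu^*$ is the minimum of $\frac12(\dim S+\dim T)$ over subspaces $S\subseteq T$ such that every line has a point in $S$ or is contained in $T$.*

For a family $L$ of lines in a space $V$ over $\bar F$, let $L^{(2)}$ consist of the lines
$$\ell\otimes u\subseteq V\otimes\bar F^2\qquad\bigl(\ell\in L,\ u\in\{(1,0),(0,1),(1,1)\}\bigr).$$
The next lemma is a form of the second-order blow-up theorem of Oki and Soma [23]. We include a proof based on the structure of extreme points found by Chang, Llewellyn and Vande Vate [4].

**Lemma 9.** *The family $L^{(2)}$ has a matching of size $2\nu^*(L)$.*

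*Proof.* Take an optimal vertex $x$. Let $L_1$ and $L_{1/2}$ be the sets of lines of value $1$ and $1/2$, and put $s=|L_{1/2}|$. Call a subspace **tight** if (1) holds for it with equality. Let $Z$ be the span of $L_1$. Applying (1) to $Z$ shows that $L_1$ is a matching, that $Z$ is tight, and that $\ell\cap Z=0$ for each $\ell\in L_{1/2}$.

Each function $X\mapsto\dim(\ell\cap X)$ is supermodular. Hence the tight subspaces form a sublattice, on which these functions are modular for all $\ell$ in the support of $x$. Take a maximal chain of tight subspaces through $Z$. By the Jordan–Hölder theorem, the constraints of its members span all tight constraints, when restricted to the support of $x$.

Since $x$ is a vertex, these constraints have rank $s$ on the columns of $L_{1/2}$. The members contained in $Z$ give zero on these columns, so at least $s$ members properly contain $Z$. A tight subspace has dimension at most $2\sum_ix_i=\dim Z+s$. The chain therefore continues as
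$$Z=X_0\subset X_1\subset\dots\subset X_s,\qquad\dim X_j=\dim Z+j,$$
and $X_s$ contains every line of $L_{1/2}$.

For $\ell\in L_{1/2}$, the number $\dim(\ell\cap X_j)$ increases at exactly two indices $j$. Regard $\ell$ as an edge joining them. By tightness, the resulting multigraph on $[s]$ is 2-regular. Color its edges properly with the three vectors $u$, and write $u(\ell)$ for the color of $\ell$.

Take the lines $\ell\otimes(1,0)$ and $\ell\otimes(0,1)$ for $\ell\in L_1$, and $\ell\otimes u(\ell)$ for $\ell\in L_{1/2}$. The first group spans $Z\otimes\bar F^2$. For each $j$, the two edges at $j$ supply a basis of $(X_j/X_{j-1})\otimes\bar F^2$, because their colors are linearly independent. So these $2|L_1|+s=2\nu^*(L)$ lines span a space of dimension $4\nu^*(L)$, and they form a matching. □

### 3.2 A polynomial certificate

**Lemma 10.** *Let $\sigma$ be an assignment. One maximum matching computation over $F(\sigma)$ determines $\lambda(\sigma)$ and a polynomial $P$ with the following properties.*

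*(a) $P$ has coefficients in $F$. It has one variable for each finite entry of $\sigma$, and degree at most two in each variable.*

*(b) $P(\sigma)\ne0$.*

*(c) If $\sigma'$ has the same domain and the same infinite entries as $\sigma$, and $P(\sigma')\ne0$, then $\lambda(\sigma')\ge\lambda(\sigma)$.*

*Furthermore, $\lambda(\emptyset)=\nu^*$.*

*Proof.* Let $W$ be the span of the points chosen by $\sigma$, and put $r=\dim W$. Choose $J\subseteq\operatorname{dom}\sigma$ so that the vectors $p_i(\sigma_i)$, $i\in J$, form a basis of $W$. Let $L/W$ consist of the images in $\bar F^n/W$ of the lines with $\ell_i\cap W=0$. Compute a maximum matching $M$ of $(L/W)^{(2)}$, and regard it as a set of pairs $(i,u)$.

Let $Q(z)$ be the matrix with columns
$$p_i(z_i)\otimes(1,0),\quad p_i(z_i)\otimes(0,1)\quad(i\in J),\qquad a_i\otimes u,\quad b_i\otimes u\quad((i,u)\in M),$$
where $z_i$ is fixed to $\infty$ if $\sigma_i=\infty$. The columns of $Q(\sigma)$ are independent. Let $P$ be a maximal minor of $Q(z)$ that is nonzero at $\sigma$, with $P=1$ if there are no columns. Then (a) and (b) hold.

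Let $\sigma'$ be as in (c), and let $\alpha$ extend $\sigma'$. Let $S$ and $T$ be the spans of $\alpha^0$ and $\alpha^1$. For $X\in\{S,T\}$, the space $X\otimes\bar F^2$ contains the first $2r$ columns of $Q(\sigma')$ and the subspaces $(\ell_i\cap X)\otimes u$ for $(i,u)\in M$. These are independent, so
$$2\dim X\ge 2r+\sum_{(i,u)\in M}\dim(\ell_i\cap X).$$
Every line satisfies $\dim(\ell_i\cap S)+\dim(\ell_i\cap T)\ge2$. Adding the two inequalities gives $g(\alpha)\ge r+|M|/2$, and hence
$$\lambda(\sigma')\ge r+|M|/2. \tag{2}$$

Conversely, take subspaces $W\subseteq S\subseteq T$ such that $S/W$ and $T/W$ attain the minimum in Theorem 8 for $L/W$. Extend $\sigma$ by choosing a point of $S$ on every free line that has one. The remaining free lines lie in $T$. By Lemma 9,
$$\lambda(\sigma)\le\tfrac12(\dim S+\dim T)=r+\nu^*(L/W)\le r+|M|/2.$$
Inequality (2) for $\sigma'=\sigma$ shows that equality holds throughout. This determines $\lambda(\sigma)$ and proves (c). The case $\sigma=\emptyset$ gives the last assertion. □

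## 4 An Algorithm for the Covering Problem

### 4.1 Proof idea

We would like to branch on a rigid line as in Proposition 7, but it has infinitely many points. We first try one point that is sufficiently general. If this branch fails, it returns a polynomial condition that excludes all points of the line except the roots of one polynomial and possibly $\infty$. We then try these exceptions. If they also fail, we eliminate the variable of the line and pass a condition on the earlier choices back to the parent.

At a leaf, the condition comes from Lemma 10, and its degree does not depend on $n$ or $m$. Each elimination raises the degree polynomially, and the depth is $O(k)$. Hence the number of branches is bounded in terms of $k$ alone.

The elimination step is a local form of quantifier elimination [14]. Generalizing a failed sample to a cell is also used in solvers for real arithmetic [1]. Here Lemmas 6 and 10 keep both the number of variables and the degrees independent of the size of the instance.

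### 4.2 Cells and projections

A **cell** in $D^j$ is specified by the set of coordinates that equal $\infty$, the others being finite, and by conditions
$$e(z)=0\quad(e\in E),\qquad P(z)\ne0.$$
Here $P$ and the members of $E$ are polynomials over $F$ in the finite coordinates. The cell has **complexity** at most $B$ if $|E|\le B$ and all these polynomials have total degree at most $B$.

Let $\sigma\in D^j$ and $\Omega\subseteq D^j$. To **separate $\sigma$ from $\Omega$ with complexity $B$** is to do one of the following:

- report correctly that $\sigma\in\Omega$; or
- return a cell of complexity at most $B$ that contains $\sigma$ and is disjoint from $\Omega$.

Let $\pi:D^{j+1}\to D^j$ be the projection that forgets the last coordinate.

**Lemma 11.** *There is an absolute integer constant $c\ge 1$ with the following property. Let $\Omega\subseteq D^{j+1}$, $\sigma\in D^j$ and $B\ge2$. Suppose that a procedure separates $(\sigma,p)$ from $\Omega$ with complexity $B$, for any $p\in D$. Then $\sigma$ can be separated from $\pi(\Omega)$ with complexity $B^c$, using at most $B+2$ calls of the procedure.*

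*Proof.* If any call below reports membership, we report $\sigma\in\pi(\Omega)$. So assume that every call returns a cell.

First call the procedure at $p=\infty$. It returns $C_\infty\times\{\infty\}$, where $C_\infty$ is a cell containing $\sigma$.

Next choose $\xi\in\bar F$ of degree greater than $B$ over $F(\sigma)$, and call the procedure at $\xi$. Let the returned cell $C_0$ be given by $(E_0,P_0)$, and write $w$ for the last variable. For $e\in E_0$, the polynomial $e(\sigma,w)$ has degree at most $B$ and vanishes at $\xi$. It is therefore the zero polynomial. On the other hand, $P_0(\sigma,w)$ is nonzero.

Let $\zeta_1,\dots,\zeta_s$ be the distinct roots of $P_0(\sigma,w)$, so that $s\le B$. Call the procedure at each $\zeta_r$, and let the returned cell $C_r$ be given by $(E_r,P_r)$.

Consider the identities
$$\sum_{r=0}^s x_rP_r=1,\qquad x_re^B=y_{r,e}P_0\quad(1\le r\le s,\ e\in E_r), \tag{3}$$
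in unknown polynomials $x_r(w)$ of degree less than $B$ and $y_{r,e}(w)$ of degree less than $B^2$. Comparing coefficients of $w$ turns (3) into a linear system $A(z)v=b$, where $z$ denotes the finite coordinates among the first $j$. The system has $O(B^4)$ rows and columns, and its entries are polynomials over $F$ of degree at most $B^2$.

We claim that the system is solvable over $\bar F$ at $z=\sigma$. This is clear if $P_0(\sigma,w)$ is constant. Otherwise, let $\mu_r$ be the multiplicity of the root $\zeta_r$. Since $P_r(\sigma,\zeta_r)\ne0$, the Chinese remainder theorem gives, for each $r\ge1$, a polynomial $x_r$ of degree less than $\deg P_0(\sigma,w)$ with
$$x_rP_r(\sigma,w)\equiv1\pmod{(w-\zeta_r)^{\mu_r}},\qquad x_r\equiv0\pmod{(w-\zeta_q)^{\mu_q}}\quad(q\ne r).$$
Then $P_0(\sigma,w)$ divides $1-\sum_{r\ge1}x_rP_r(\sigma,w)$. It also divides $x_re(\sigma,w)^B$ for $e\in E_r$, since $e(\sigma,\zeta_r)=0$. The quotients serve as $x_0$ and $y_{r,e}$, and they satisfy the degree bounds. This proves the claim.

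Choose a square submatrix $A_0(z)$ of $A(z)$ of largest order such that $A_0(\sigma)$ is nonsingular. Let $C$ be the subset of $C_\infty$ defined by the following conditions:

(i) for each $e\in E_0$, all coefficients of $e$ as a polynomial in $w$ vanish;

(ii) $\det A_0\ne0$;

(iii) all minors of $(A\mid b)$ obtained by adding one row and one column to $A_0$ vanish.

By the claim, $\sigma\in C$. The set $C$ is a cell with $O(B^8)$ equations and degrees $O(B^6)$, so its complexity is at most $B^c$ for a suitable constant $c$.

It remains to show that $(\sigma',p)\notin\Omega$ whenever $\sigma'\in C$. For $p=\infty$ this follows from $C\subseteq C_\infty$. Let $p$ be finite. If $P_0(\sigma',p)\ne0$, then $(\sigma',p)\in C_0$ by (i).

Suppose that $P_0(\sigma',p)=0$. By (ii) and (iii), the matrices $A(\sigma')$ and $(A(\sigma')\mid b)$ have the same rank, so (3) has a solution at $\sigma'$. Its first identity gives an index $r\ge1$ with $x_r(p)P_r(\sigma',p)\ne0$. The other identities then give $e(\sigma',p)=0$ for all $e\in E_r$. Hence $(\sigma',p)\in C_r$. In each case the point lies in a cell disjoint from $\Omega$. □

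Cells are defined over $F$, so a cell returned for $\zeta_r$ also serves for its conjugates over $F(\sigma)$. It therefore suffices to make one call for each irreducible factor of $P_0(\sigma,w)$. No splitting field is needed.

### 4.3 The search

For a sequence $I$ of distinct indices, identify assignments on $I$ with points of $D^{|I|}$. Write $I+i$ for the sequence with $i$ appended. Define
$$\Omega_I(\theta)=\{\sigma\in D^{|I|}\mid \sigma\text{ is allowed and }\lambda(\sigma)\le\theta\},$$
and let $\Pi_I$ be the set of restrictions of solutions to $I$. Then
$$\Pi_I\subseteq\Omega_I(t),\qquad\pi(\Pi_{I+i})=\Pi_I. \tag{4}$$

**Lemma 12.** *Any $\sigma\in D^{|I|}$ can be separated from $\Omega_I(\theta)$ with complexity $2|I|+2$, using at most one maximum matching computation. If $\sigma$ is allowed, then its rigid indices and its indices with a good element can be found with $m^2(|I|+2)^{O(1)}$ such computations.*

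*Proof.* If an entry $\sigma_i$ is forbidden, return the cell that fixes this entry and has the same infinite coordinates as $\sigma$. Otherwise apply Lemma 10. Report membership if $\lambda(\sigma)\le\theta$, and return the cell given by $P\ne0$ if $\lambda(\sigma)>\theta$.

For the second assertion, put $\theta=\lambda(\sigma)$. A free index $i$ is not rigid if and only if $\sigma\in\pi(\Omega_{I+i}(\theta))$. It has a good element if and only if
$$\sigma\in\pi\Bigl(\Omega_{I+i}(\theta)\cap\bigcap_{i'\notin I+i}\pi\bigl(\Omega_{I+i+i'}(\theta)\bigr)\Bigr).$$
To separate a point from an intersection, separate it from each set in turn and return the first cell found. Both conditions are therefore decided by at most two nested applications of Lemma 11. □

Put
$$h=4k+2,\qquad B_h=2h+2,\qquad B_j=B_{j+1}^{\,c}\quad(0\le j<h).$$
The number $h$ is an integer because $k$ is half-integral.

**Algorithm 1** $\mathrm{Search}(\sigma)$

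**Input:** An assignment $\sigma$ on a sequence $I$.

**Output:** The report "$\sigma\in\Pi_I$", or a cell that contains $\sigma$ and is disjoint from $\Pi_I$.

1. Separate $\sigma$ from $\Omega_I(t)$. If a cell is obtained, return it.
2. If $\sigma$ has a rigid index, let $i$ be one and go to Step 5.
3. If some free index has no good element, let $i$ be one and go to Step 5.
4. Report "$\sigma\in\Pi_I$" and stop.
5. Apply Lemma 11 to $\Pi_{I+i}$ with $B=B_{|I|+1}$, using $\mathrm{Search}(\sigma+p)$ as the procedure. Return the result.

**Lemma 13.** *Starting from $\mathrm{Search}(\emptyset)$, the recursion has depth at most $h$. Every call at depth $j$ separates its argument from $\Pi_I$ with complexity $B_j$.*

*Proof.* Let $\sigma,\sigma',\sigma''$ be the arguments of three consecutively nested calls, all of which pass Step 1. In particular, all three are allowed. We show that $\lambda(\sigma'')>\lambda(\sigma)$.

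Suppose that $\lambda(\sigma')=\lambda(\sigma)$. Then the element added to $\sigma$ was neutral. Its index was therefore chosen in Step 3, and the element was not good. Hence $\sigma'$ has a rigid index, and its call chooses one in Step 2. It follows that $\lambda(\sigma'')>\lambda(\sigma')$.

Thus $\lambda$ increases by at least $1/2$ every two levels. A call at depth $h$ that passed Step 1 would have
$$\lambda\ge\nu^*+h/4=t+\tfrac12,$$
which is impossible. So every call at depth $h$ stops in Step 1.

The second assertion follows by induction from the leaves. Step 1 is correct by (4), and its cell has complexity at most $2j+2\le B_j$. Step 4 is correct by Lemma 6. Step 5 is correct by (4) and Lemma 11. □

### 4.4 Proof of Theorem 1

By Lemma 13, $\mathrm{Search}(\emptyset)$ reports membership if and only if a solution exists. It remains to bound the running time. We write $\Phi$ for any quantity bounded by $2^{2^{O(k)}}$, and note that $\Phi^{2^{O(k)}}=\Phi$.

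**Number of operations.** We have $B_0=(2h+2)^{c^h}=\Phi$. The search has at most $(h+1)(B_0+2)^h=\Phi$ calls. By Lemma 12, it performs at most $\Phi m^2$ matching computations and applications of Lemma 11.

Every polynomial that occurs, including those in the tests of Lemma 12, has at most $h+2$ variables and degree at most $\Phi$. It therefore has at most $\Phi$ coefficients. The required determinants are computed by a division-free algorithm with $\Phi N^{O(1)}$ operations in $F$.

**Finite fields.** In Lemma 11, choose $\xi$ of degree $B+1$ over $F(\sigma)$. Every field that occurs then has degree at most $\Phi$ over $F$. Constructing an extension and factoring a univariate polynomial take expected polynomial time, with no error [12]. A maximum matching is found with polynomially many field operations [10]. This gives the stated bound.

**Number fields.** Multiply each pair $a_i,b_i$ by a common integer so that its entries are algebraic integers. Clear the denominators in the equations of forbidden points as well. All cells are then described by polynomials over the ring of integers of $F$.

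The polynomials of Lemma 10 are minors formed from the input vectors and indeterminates. Their coefficients have $N^{O(1)}$ bits, whatever the point $\sigma$ is. Each application of Lemma 11 multiplies the bit length by at most $\Phi$. Over at most $h+2$ levels, all coefficients therefore have $\Phi N^{O(1)}$ bits.

If $F(\sigma)$ has degree $\delta$ over $\mathbb Q$, take $\xi$ to be a root of $w^{B\delta+1}-2$. This polynomial is irreducible over $\mathbb Q$, so $\xi$ has degree greater than $B$ over $F(\sigma)$. At each level, the absolute degree of the field grows from $\delta$ to at most $\delta(B\delta+1)$. It thus stays at most $\Phi$.

Every other finite coordinate that is chosen is a root of a nonzero polynomial $P_0(\sigma,w)$. Suppose that the finite entries of $\sigma$ have absolute logarithmic height at most $H$. The coefficients of this polynomial, and hence its roots, then have height at most $\Phi(H+N^{O(1)})$. By induction on the depth, all coordinates have height at most $\Phi N^{O(1)}$.

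Represent each field by a primitive element that is a small integer combination of its generators. The bit lengths of its minimal polynomial and of the expressions for the generators are polynomial in the degree and height bounds. These bounds were obtained independently of the representation, so the exponent of $N$ does not grow with the depth. Arithmetic, linear algebra and univariate factorization [19] in these fields take deterministic time $\Phi N^{O(1)}$.

Finally, we compute matchings by reduction modulo small primes, as Iwata and Kobayashi [17] do over $\mathbb Q$. Scale the vectors so that their entries lie in $\mathbb Z[\vartheta]$, where $\vartheta$ is an integral primitive element. A maximum matching has a nonzero maximal minor $\eta\in\mathbb Z[\vartheta]$. The norm of $\eta$ has at most $b=\Phi N^{O(1)}$ bits, so one of the first $b+1$ primes does not divide it. For such a prime $q$, every homomorphism $\mathbb Z[\vartheta]\to\bar{\mathbb F}_q$ keeps $\eta$ nonzero.

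For each of these $b+1$ primes, construct one homomorphism by Berlekamp's deterministic factorization [12]. Compute a maximum matching of the image, ignoring pairs of vectors that become dependent. Every matching found is also a matching over the number field, and the largest is maximum. This completes the proof of Theorem 1. □

## 5 Applications

### 5.1 Minimum rank problems

*Proof of Corollary 2.* (a) Let $r$ be the number of block rows, and let $G_j$ be the $j$-th block column. If $G_j$ has rank less than two, choose $y_j$ in its kernel and discard it.

In $\bar F^{2r}$, take as lines the $r$ two-dimensional coordinate blocks and the column spaces of the remaining $G_j$. The coordinate blocks form a matching that spans the space, so $\nu^*=r$.

A point of the $i$-th block is the kernel of a nonzero linear form $z_i^\top$. A point of the $j$-th column space is spanned by $G_jy_j$ for a nonzero $y_j$. Passing to the quotient by the first $r$ points shows that all the chosen points together span a space of dimension
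$$r+\operatorname{rank}(z_i^\top G_{ij}y_j).$$
Apply Theorem 1 with $t=r+k$.

(b) Let $a_i$ be the $i$-th row of $A$. If $a_i$ is a multiple of the unit vector $e_i$, then the row can be made zero, and we discard it. For every other row, take the line $\langle a_i,e_i\rangle$ and forbid the point $\langle e_i\rangle$. The allowed points are exactly those spanned by the possible rows $a_i+z_ie_i$ of $A+\Delta$.

The lines indexed by a set $I$ form a matching if and only if the submatrix of $A$ with rows in $I$ and columns outside $I$ has full row rank. Hence $\iota(A)=\nu\le\nu^*$. Put $t=\nu+k$. Reject if $t<\nu^*$, and otherwise apply Theorem 1. □

### 5.2 Almost consistent bilinear systems

The construction below is modeled on Schrijver's reduction of Mader's disjoint paths problem to linear matroid matching [25, Chapter 73].

*Proof of Corollary 3.* First make every constraint binary. For a constraint on $z_u$ alone, introduce a private variable $z_o$, and replace each of its equations $l(z_u)=0$ by
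$$l(z_u)z_{o,1}=l(z_u)z_{o,2}=0.$$
This changes neither deletion problem, since a deletion of $z_o$ can be replaced by a deletion of $z_u$.

Consider variable deletion, with $r$ variables. Let $V$ be the $2r$-dimensional space of linear forms in the coordinates of $z_1,\dots,z_r$. We take two kinds of lines.

- For each variable $u$, take the line $V_u$ of forms in $z_u$. Forbid the points of $V_u$ that vanish at a forbidden value of $z_u$.
- Write each equation as $\det(z_u,Hz_v)=0$, where $H$ is a $2\times2$ matrix. Take the line spanned by the two coordinates of $z_u+Hz_v$.

The lines $V_u$ form a matching that spans $V$, so $\nu^*=r$.

For a subspace $X\subseteq V$, let $Y\subseteq(\bar F^2)^r$ be its space of common zeros. Then $X$ contains a point of the line of an equation if and only if
$$\dim\{y_u+Hy_v\mid y\in Y\}\le1. \tag{5}$$

Suppose that the variables in a set $R$ with $|R|\ge r-k$ have allowed values $z_u$ that satisfy all equations among them. Put $Y=\bigoplus_{u\in R}\langle z_u\rangle$. Then (5) holds for every equation. The annihilator $X$ of $Y$ contains an allowed point of each $V_u$, and $\dim X\le r+k$.

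Conversely, suppose that $X$ has dimension at most $r+k$ and contains an allowed point of each line. Its points on the lines $V_u$ give allowed values $z_u$ with $Y\subseteq\bigoplus_u\langle z_u\rangle$. Since $\dim Y\ge r-k$, there is a set $R$ of at least $r-k$ variables such that $Y$ projects onto $\bigoplus_{u\in R}\langle z_u\rangle$. For $u,v\in R$, the space in (5) contains both $z_u$ and $Hz_v$. Hence every equation within $R$ is satisfied.

Theorem 1 with $t=r+k$ therefore solves variable deletion.

For constraint deletion, replace each variable by $k+1$ copies with the same forbidden values. Require the copies to be pairwise equal, using equations $\det(z,z')=0$. For each constraint $C$ on $u,v$, introduce a variable $z_C$. Require it to equal every copy of $z_u$, and to satisfy the equations of $C$ with every copy of $z_v$.

Deleting $z_C$ simulates deleting $C$. Conversely, after at most $k$ variable deletions, each original variable still has a copy, and its surviving copies agree. These values satisfy every constraint $C$ for which $z_C$ survives. Thus constraint deletion reduces to variable deletion with the same parameter. □

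### 5.3 Almost Quantum 2-SAT

We use the following structure theorem.

**Theorem 14** (Chen, Chen, Duan, Ji and Zeng [5]). *A satisfiable instance of quantum 2-SAT is satisfied by a tensor product of one-qubit and two-qubit states.*

In such a state, we may assume that no two-qubit factor is a product. Call the two qubits of such a factor **partners**. Put $S_u=\mathbb C^2$ if $u$ has a partner, and otherwise let $S_u$ be the span of its state. A term on two qubits $u,v$ that are not partners is satisfied if and only if
$$S_u\otimes S_v\subseteq\Gamma_{uv}. \tag{6}$$
A term on one qubit is satisfied if and only if $S_u\subseteq\Gamma_u$.

*Proof of Corollary 4.* Call a two-qubit term **entangling** if its subspace is spanned by one non-product vector. Call it **linking** if its subspace is the kernel of one nondegenerate bilinear form.

An entangling term forces its qubits to be partners, by (6). A linking term that shares a qubit with it would then violate (6). So whenever two such terms share a qubit, we branch on deleting one of the two terms, or one of their three qubits, according to the version of the problem. This leaves at most $3^k$ instances, in which no entangling term meets a linking term. Fix one of them.

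For a two-qubit term that is not linking, consider the set
$$\{(z,z')\in\mathbb P^1\times\mathbb P^1\mid z\otimes z'\in\Gamma_{uv}\}.$$
It is the section of a smooth quadric in $\mathbb P^3$ by a tangent plane or by a smaller linear space. Hence it is a union of at most two sets of the forms
$$\{(a,b)\},\qquad\{a\}\times\mathbb P^1,\qquad\mathbb P^1\times\{b\}.$$
Call the values $a,b$ occurring here, and the values permitted by one-qubit terms, **constants**.

For each entangling term, choose a rational point $\gamma\in\mathbb P^1$ that is not a constant, using different points for different terms. There are only linearly many constants, so this takes polynomial time. Replace the subspace of the term by $\langle\gamma\otimes\gamma\rangle$. We claim that a subfamily of the original terms is satisfiable if and only if the modified subfamily is satisfied by a product of one-qubit states.

Suppose that the subfamily is satisfiable, and take a state as in Theorem 14. Every entangling term of the subfamily lies on a pair of partners, and we replace the state of that pair by $\gamma\otimes\gamma$. Consider any other pair of partners. If it carries a term of the subfamily, then the subspace of that term contains a non-product vector and is not spanned by it. The subspace has dimension at least two, so it contains a product vector, which we use for the pair. If the pair carries no term, we use any product vector. By (6), all remaining terms stay satisfied.

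Conversely, let a product of one-qubit states $z_u$ satisfy the modified subfamily. Its entangling terms have pairwise disjoint sets of qubits, because their points $\gamma$ differ. Replace each $\gamma\otimes\gamma$ by the vector spanning the original subspace.

Let $u$ be a qubit affected by this replacement, and consider another term at $u$. This term is neither entangling nor linking. It is not a one-qubit term either, because $z_u=\gamma$ is not a constant. Let $v$ be its other qubit. The pair $(\gamma,z_v)$ must lie in a component $\mathbb P^1\times\{b\}$ of its set of product solutions. Hence $z_v=b$ is a constant, the qubit $v$ is unaffected, and $\mathbb C^2\otimes z_v\subseteq\Gamma_{uv}$. The term is still satisfied, which proves the claim.

Satisfying the modified terms by one-qubit states is a bilinear system over $\mathbb Q(\sqrt{-1})$, with one variable for each qubit and one constraint for each term. By the Nullstellensatz, a subsystem is solvable over $\mathbb C$ if and only if it is solvable over $\bar{\mathbb Q}$. Corollary 3 now gives both assertions. □
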